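\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bvc}[1]{\mathbf{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Rank histograms under observation noise]{A sharp threshold for rank
histograms when past verifications are observed with Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Br\"ocker's test for the flatness of rank histograms under serial dependence
assumes that the forecaster knows all past verifications. We determine how far
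this assumption can be relaxed in the following model. The dynamics is arbitrary,
except that each verification contains fresh additive Gaussian noise of variance
$s^2>0$. The forecaster observes the verification with an independent Gaussian
error of variance $\sigma^2$, and draws $M$ ensemble members independently. The
rank histogram of $N$ forecasts is then flat to within order $N^{-1/2}$ for all
reliable systems if and only if $M\sigma^2\le s^2$. For a contrast of polynomial
degree $j$, the condition is $j\sigma^2\le s^2$. Beyond this threshold, the
worst--case fluctuations have the exact order
$N^{-\theta/2}(\log N)^{-(j+1)/2}$, where $\theta=(1+1/j)s^2/(s^2+\sigma^2)$, and
this is also the minimax rate for detecting a bias in that contrast with any
test. The threshold is the same for bounded signals. Beyond it, we construct a
stationary, ergodic and perfectly reliable system which Br\"ocker's test rejects
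with probability tending to one.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

An ensemble forecasting system is called \emph{reliable} if the ensemble members
and the verification behave like independent draws from the same distribution,
given the information available when the forecast is issued. The rank of the
verification among the members is then uniformly distributed, and the rank
histogram \citep{anderson96,hamill01} is the usual way to check this. To interpret
such a histogram, one has to know how far from flat it can be by chance. This
depends on the serial dependence of the ranks.

\citet{broecker18} showed that reliability itself controls this dependence. Ranks
that are at least one lead time apart are independent, so the histogram of $N$
forecasts is flat to within order $N^{-1/2}$, whatever the dynamics. For ergodic
ranks he derived a $\chi^2$~test, which can be restricted to selected contrasts as
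in \citet{jolliffe08}. The argument needs one further assumption, namely that the
forecaster \emph{knows all past verifications}. The same assumption, or its
consequence for the ranks, underlies the subsampling method of \citet{diebold98},
the stratified histograms of \citet{broecker20}, and the sequential tests of
\citet{arnold23}. The alternative has been to assume weak dependence from the
outset \citep[e.g.][]{knueppel15}.

In many situations the forecaster knows past verifications only approximately. In
a twin experiment in data assimilation, for instance, the ensemble is compared
with the true state, of which the filter receives only noisy observations. It is
natural to expect that this affects the constant in front of $N^{-1/2}$ and
nothing else. In the present paper we show, for Gaussian noise, that this is true
up to a sharp threshold and false beyond it.

Suppose that each verification contains fresh model noise of variance $s^2$ and is
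observed with an error of variance $\sigma^2$. For $M$ independently drawn
members, the order $N^{-1/2}$ persists for all reliable systems precisely if
\[
\sigma^2\le s^2/M .
\]
In other words, the observation error must not exceed the model noise that remains
in the ensemble mean. Any positive observation error is therefore too large for
sufficiently large ensembles. For a contrast which is a polynomial of degree $j$
in the rank, $M$ is replaced by $j$. Thus the slope of the histogram is protected
if $\sigma^2\le s^2$, and its quadratic U--shape if $\sigma^2\le s^2/2$. Beyond
the threshold we find the exact order of the worst--case fluctuations, show that
no test can resolve smaller biases in the minimax sense, and construct a reliable
ergodic system on which the $\chi^2$~test has asymptotic size one. This does not
contradict \citet{broecker18}. It shows how much of his assumption is needed.

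Earlier work on observation errors in rank histograms
\citep{anderson96,hamill01,saetra02} concerns a different effect. If a noisy
\emph{observation} is ranked among the members, the ranks are not uniform, and
this is repaired by adding noise to the members. In our setting the ranks are
exactly uniform, and the noise acts only through what the forecaster knows. We are
not aware of earlier bounds on the dependence that results.

Mathematically, the closest work is on estimating linear functionals in
deconvolution \citep{butucea09,pensky14}, where Gaussian smoothing of the target
is known to give polynomial rates \citep[see also][]{han21,kim26}. From that field
we borrow Fourier truncation and oscillating perturbations, Hermite polynomials
and moment matching \citep{cai11}, and the principle that two--point lower bounds
match a balance of bias and variance \citep{donoho91,polyanskiy19}. Our functional
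is not fixed, though. It depends nonlinearly on the forecast, which in turn
depends on all past observations. The main new steps are to find its exact
smoothness, uniformly in the forecast, and to obtain lower bounds for stationary
systems without having to compute the optimal filter.

\section{The rank histogram revisited}
\label{sec:revisited}

We begin by recalling the test and locating the assumption in question. Let $Y(n)$
be the verifications and $\bvc X(n)=(X_1(n),\ldots,X_M(n))$ the ensembles, issued
with lead time $L\ge1$. Put $K=M+1$ and $\rk(y,\bvc x)=1+\#\{k:x_k\le y\}$, so
that the ranks $R(n)=\rk(Y(n),\bvc X(n))$ lie in $\{1,\ldots,K\}$. A
\emph{contrast} is a vector $\bvc w\in\R^K$ with $\sum w_k=0$ and $\sum w_k^2=1$.
Its \emph{degree} $j\in\{1,\ldots,M\}$ is the degree of the polynomial
interpolating $k\mapsto w_k$. We write
\[
Z(n)=\sqrt K\,w_{R(n)},\qquad d=\frac1{\sqrt N}\sum_{n=1}^N Z(n).
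\]
The histogram is flat to within order $N^{-1/2}$ in the direction $\bvc w$ if $d$
remains bounded in probability. Given $\kappa$ orthonormal contrasts, we collect
the corresponding quantities in vectors $\bvc Z(n)$ and $\bvc d$. The test of
\citet{broecker18} compares
\[
t_\kappa=\bvc d^T\Upsilon_N^{-1}\bvc d,\quad
\Upsilon_N=\mathrm{Id}+\frac1N\sum_{n=1}^N\sum_{l=1}^{L-1}
\bigl(\bvc Z(n)\bvc Z(n+l)^T+\bvc Z(n+l)\bvc Z(n)^T\bigr),
\]
with the $\chi^2$~distribution with $\kappa$ degrees of freedom. If $\cF_n$ is the
forecaster's information at time $n$, reliability gives $\E(Z(n)|\cF_{n-L})=0$ and
$\E Z(n)^2=1$. To conclude that correlations vanish from lag $L$ onwards, one
needs $Z(n-L)$ to be known at time $n-L$. This is the step we will do without.

Fix $s>0$ and $\sigma\ge0$. By a \emph{system} we mean two filtrations
$\cF_n\subset\cG_n$, $n\in\Z$, the larger one describing the state of the world,
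together with random variables satisfying the following conditions.
\begin{enumerate}
\item[(S1)] The verifications and the observations are
\[
Y(n)=S(n)+s\zeta(n),\qquad O(n)=Y(n)+\sigma\eta(n).
\]
The \emph{signal} $S(n)$ is $\cG_{n-1}$--measurable. The pair $(\zeta(n),\eta(n))$
is standard normal in $\R^2$, $\cG_n$--measurable and independent of $\cG_{n-1}$.
\item[(S2)] The observation $O(n)$ is $\cF_n$--measurable.
\item[(S3)] There are $\cF_{n-L}$--measurable random probability distributions
$\nu_n$ such that, given $\cG_\infty$, all $X_k(n)$ are independent and $X_k(n)$
has distribution $\mu_n=\nu_n*\mathcal N(0,s^2)$.
\end{enumerate}
The system is \emph{reliable} if $\mu_n$ is the conditional distribution of $Y(n)$
given $\cF_{n-L}$. That distribution automatically has the form required in~(S3),
with $\nu_n$ the conditional distribution of $S(n)$. The signal may depend on the
past and on hidden variables in any way, and the forecaster may have information
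beyond the observations. Past ensembles can be added to $\cF_n$ without changing a
reliable forecast, because they are conditionally independent of $\cG_\infty$
given $\cF_n$. For $\sigma=0$, reliable systems thus fall within the setting of
\citet{broecker18}.

In all proofs we rescale so that $s=1$. We write $\phi_v$ for the centred normal
density of variance $v$ (a point mass if $v=0$), and
\[
a=1+1/j,\qquad b=1+\sigma^2 .
\]
Positive constants $c,C$ may change from line to line. They may depend on the
fixed parameters, such as $\bvc w$, $L$ and $\sigma/s$, but never on $N$, on the
system or on the forecast.

The threshold has its origin in a smoothing property of ranks. Let $\nu$ be a
probability distribution, and let $S_k\sim\nu$ and $\xi_k\sim\mathcal N(0,1)$,
$k=1,\ldots,M$, be independent. Put $\bvc X=(S_k+\xi_k)_{k\le M}$ and
\[
z_\nu(y)=\sqrt K\,\E\,w_{\rk(y,\bvc X)},\qquad \psi_\nu=z_\nu*\phi_1 .
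\]
Both functions are bounded by $\sqrt K$. For every system we have
\begin{equation}\label{equ:cond}
\E(Z(n)|\cG_\infty)=z_{\nu_n}(Y(n)),\qquad
\E(Z(n)|\cG_{n-1})=\psi_{\nu_n}(S(n)),
\end{equation}
and exchangeability gives
\begin{equation}\label{equ:centred}
\int\psi_\nu\dd\nu=0 .
\end{equation}

Let $F_\nu$ be the distribution function of $S_1+\xi_1$. Then $\rk(y,\bvc X)-1$ is
binomial with parameters $M$ and $F_\nu(y)$. Expanding
$w_{k+1}=\sum_{l=0}^jc_l\binom kl$, we obtain
\[
z_\nu=\sum_{l=0}^jp_lF_\nu^{\,l},\qquad p_l=\sqrt K\,c_l\binom Ml .
\]
Here $p_j\ne0$. None of our results changes if $\bvc w$ is replaced by $-\bvc w$,
so we assume $p_j>0$. Now $F_\nu^{\,l}$ is the distribution function of
\[
\max_{k\le l}(S_k+\xi_k)=\bar\xi_l+W_l,\qquad
\bar\xi_l=\frac1l\sum_{k\le l}\xi_k,\qquad
W_l=\max_{k\le l}(S_k+\xi_k-\bar\xi_l).
\]
The mean of a normal sample is independent of the residuals, so $\bar\xi_l$ is
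independent of $W_l$. Its variance is $1/l\ge1/j$. If $F_{\nu,l}$ denotes the
distribution function of $W_l$, it follows that
\begin{equation}\label{equ:smooth}
\psi_\nu=h_\nu*\phi_a,\qquad
h_\nu=p_0+\sum_{l=1}^jp_l\,F_{\nu,l}*\phi_{1/l-1/j},\qquad |h_\nu|\le C .
\end{equation}
Thus the contrast responds to the signal through a Gaussian kernel of variance
$a$, whereas the forecaster sees the signal through a kernel of variance $b$. If
$b\le a$, the expected contrast can be reproduced from the observations. If $b>a$,
we will find features of the signal which affect the ranks but stay hidden from
the forecaster.

\section{Bounds valid under observation noise}
\label{sec:bounds}

We now state the results. Throughout, $M$, $L$, $s>0$ and $\sigma$ are fixed. For
a contrast of degree $j$ put
\[
\theta=\frac{j+1}{j}\cdot\frac{s^2}{s^2+\sigma^2},\qquad
\rho_N=\frac{N^{-\theta/2}}{(\log N)^{(j+1)/2}},\qquad
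\ell(x)=\frac{\log x}{\log\log x}.
\]
Then $\theta=a/b$, and $\theta<1$ if and only if $j\sigma^2>s^2$.

\begin{theorem}\label{thm:rate}
Consider a contrast of degree $j$, and take suprema over all reliable systems
satisfying \textup{(S1)--(S3)}.
\begin{enumerate}
\item[(a)] If $j\sigma^2\le s^2$, then $\sup\E d^2\le C$ for all $N$. If
$r:=M\sigma^2/s^2\le1$, then for every contrast and all $N$,
\begin{equation}\label{equ:explicit}
\sup\E d^2\le\bigl(\sqrt{L(1+r)}+\sqrt r\,\bigr)^2 .
\end{equation}
\item[(b)] If $j\sigma^2>s^2$, then for all large $N$,
\[
c\,\frac{N^{1-\theta}}{(\log N)^{j+1}}\le\sup\E d^2\le
C\,\frac{N^{1-\theta}}{(\log N)^{j+1}} .
\]
\item[(c)] If $j\sigma^2>s^2$ and the signal is restricted to $|S(n)|\le A$, for
any fixed $A>0$, then $\sup\E d^2=(1/\theta)^{(1+o(1))\ell(N)}$ as $N\to\infty$.
\end{enumerate}
The same statements hold if only stationary and ergodic systems are admitted.
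\end{theorem}

The growth in~(c) is slower than any power of $N$ but faster than any power of
$\log N$. In Theorem~\ref{thm:rate} the worst system may depend on $N$. A single
system can be almost as bad for all large $N$, and with high probability.

\begin{theorem}\label{thm:example}
Consider $\kappa$ orthonormal contrasts, one of which has degree $j$ with
$j\sigma^2>s^2$. There is a stationary, ergodic and reliable system such that
$\Upsilon_N$ converges almost surely to a positive definite matrix, and
\[
\P\bigl(t_\kappa\ge N^{1-\theta}(\log N)^{-j-7}\bigr)\to1 .
\]
For every $A>0$ there is also such a system with $|S(n)|\le A$, with the last
property replaced by $\P(t_\kappa\ge(1/\theta)^{(1-\gamma)\ell(N)})\to1$ for all
$\gamma\in(0,1)$. In both systems the processes $S,\zeta,\eta$ are independent,
and $\cF_n$ is generated by the observations up to time $n$.
\end{theorem}

A full set of contrasts always contains one of degree $M$. The test on the full
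histogram therefore rejects some reliable ergodic system with probability tending
to one as soon as $M\sigma^2>s^2$.

The loss of resolution cannot be avoided by choosing a different test. For any
system, reliable or not, define the \emph{bias} in the direction $\bvc w$ as
\[
D_N=\frac1N\sum_{n=1}^N\E(Z(n)|\cF_{n-L}).
\]
It vanishes for reliable systems.

\begin{theorem}\label{thm:testing}
Consider a contrast of degree $j$ with $j\sigma^2>s^2$, and let
$\alpha,\gamma\in(0,1)$. There are $c,C>0$ such that the following holds for all
large $N$.
\begin{enumerate}
\item[(a)] The test which rejects if $|d|\ge C\sqrt N\rho_N$ has level $\alpha$
for all reliable systems. For every system, the probability that
$|D_N|\ge2C\rho_N$ and the test does not reject is at most $\alpha$.
\item[(b)] There is a system, depending on $N$, in which $|D_N|\ge c\rho_N$ with
probability at least $1-\gamma$, and which has the following property. Any test
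based on the verifications, observations and ensembles up to time $N$ that has
level $\alpha$ for all stationary, ergodic and reliable systems rejects it with
probability at most $\alpha/(1-\gamma)$.
\end{enumerate}
\end{theorem}

In the rest of this section we prove the upper bounds. The lower bounds come from
the construction in Section~\ref{sec:examples}. The idea is to replace $Z(n)$ by a
proxy that the forecaster does know. We write $\|\cdot\|$ for the $L^2$~norm and
use the following fact. If $G(n)$ is $\cF_n$--measurable with
$\E(G(n)|\cF_{n-L})=0$, then
\begin{equation}\label{equ:lag}
\Bigl\|\sum_{n=1}^NG(n)\Bigr\|^2\le L\sum_{n=1}^N\|G(n)\|^2 ,
\end{equation}
because the terms within each residue class modulo $L$ are orthogonal.

\begin{lemma}\label{lem:proxy}
Suppose that the signal takes values in an interval $I$. Let $g_\nu(x)$ be a
jointly measurable function such that, for all $\nu$,
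\begin{equation}\label{equ:BV}
|\psi_\nu-g_\nu*\phi_b|\le B\quad\text{and}\quad g_\nu^2*\phi_b\le V^2
\qquad\text{on }I .
\end{equation}
Then $\|d-\sqrt ND_N\|\le\sqrt K+(1+\sqrt L)V+2\sqrt NB$.
\end{lemma}

\begin{proof}
Put $G(n)=g_{\nu_n}(O(n))$ and $e(n)=\psi_{\nu_n}(S(n))-\E(G(n)|\cG_{n-1})$. Given
$\cG_{n-1}$, the observation $O(n)$ is normal with mean $S(n)$ and variance $b$.
Hence $\|G(n)\|\le V$ and $|e(n)|\le B$. By~\eqref{equ:cond},
\begin{align*}
Z(n)-\E(Z(n)|\cF_{n-L})
={}&\bigl[Z(n)-\psi_{\nu_n}(S(n))\bigr]-\bigl[G(n)-\E(G(n)|\cG_{n-1})\bigr]\\
&+\bigl[G(n)-\E(G(n)|\cF_{n-L})\bigr]+\bigl[e(n)-\E(e(n)|\cF_{n-L})\bigr].
\end{align*}
We sum each bracket over $n$. The terms $Z(n)-z_{\nu_n}(Y(n))$ are independent and
centred given $\cG_\infty$, and the terms $z_{\nu_n}(Y(n))-\psi_{\nu_n}(S(n))$ are
martingale differences for $\cG_n$. The first brackets are therefore orthogonal,
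and their sum has norm at most $\sqrt{KN}$. The second brackets are martingale
differences for $\cG_n$ and contribute at most $V\sqrt N$. Since $G(n)$ is
$\cF_n$--measurable, \eqref{equ:lag} bounds the contribution of the third by
$V\sqrt{LN}$. The fourth contribute at most $2NB$.
\end{proof}

Above the threshold we use the following approximations, which are constructed in
Appendices~\ref{apx:general} and~\ref{apx:bounded}.

\begin{lemma}\label{lem:approx}
Let $a<b$ and let $N$ be large. For $I=\R$, \eqref{equ:BV} can be satisfied with
$V+\sqrt NB\le C\sqrt N\rho_N$. For $I=[-A,A]$, it can be satisfied with
$V+\sqrt NB\le(1/\theta)^{(1/2+o(1))\ell(N)}$.
\end{lemma}

Lemmas~\ref{lem:proxy} and~\ref{lem:approx} give the upper bounds in
Theorem~\ref{thm:rate}(b) and~(c). They also give $\|d/\sqrt N-D_N\|\le C\rho_N$
for every system, so Theorem~\ref{thm:testing}(a) follows from Chebyshev's
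inequality. If $a\ge b$, we take $g_\nu=h_\nu*\phi_{a-b}$. Then~\eqref{equ:smooth}
shows that \eqref{equ:BV} holds with $B=0$ and $V=C$, which proves the first claim
of Theorem~\ref{thm:rate}(a).

It remains to prove~\eqref{equ:explicit}. Let
$h^*_\nu(y)=\sqrt K\,\E\,w_{\rk(y,\bvc X-\bar\xi_M)}$, where $\bar\xi_M$ is
subtracted from every member. The vector $\bvc X-\bar\xi_M$ is independent of
$\bar\xi_M$. Together with Jensen's inequality this gives
\[
h_\nu^**\phi_{1/M}=z_\nu,\qquad
\bigl((h_\nu^*)^2*\phi_{1/M}\bigr)(y)\le K\,\E\,w_{\rk(y,\bvc X)}^2 .
\]
Write $z(n)=z_{\nu_n}(Y(n))$ and $G(n)=(h^*_{\nu_n}*\phi_{1/M-\sigma^2})(O(n))$.
Given $\cG_{n-1}$ and $\zeta(n)$, the variable $G(n)$ has mean $z(n)$. It is also
the conditional expectation of $h^*_{\nu_n}(Y(n)+\Xi)$ given $\eta(n)$, where
$\Xi$ is normal with variance $1/M$ and has correlation $\sqrt r$ with $\eta(n)$.
For jointly normal variables with this correlation, the inequality of
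\citet{gebelein41} states that $\Var\E(f(\Xi)|\eta)\le r\Var f(\Xi)$. Therefore
\[
\|G(n)-z(n)\|^2\le r\,\E Z(n)^2=r,\qquad \|G(n)\|^2\le\|z(n)\|^2+r .
\]
Now write $Z(n)=[G(n)+Z(n)-z(n)]-[G(n)-z(n)]$. The second brackets are martingale
differences, and their sum has norm at most $\sqrt{rN}$. By reliability,
\eqref{equ:lag} applies to $G(n)$. The terms $Z(n)-z(n)$ are orthogonal to each
other and to all $G(m)$. The squared norm of the sum of the first brackets is thus
at most
\[
L\sum_{n=1}^N\bigl(\|z(n)\|^2+r\bigr)+\sum_{n=1}^N\bigl(1-\|z(n)\|^2\bigr)
\le NL(1+r),
\]
and \eqref{equ:explicit} follows.

\section{Examples}
\label{sec:examples}

We discuss two examples. The first shows that observation noise of any size can
make the ranks correlated at all lags, although the effect there stays bounded.
The second proves the lower bounds.

\medskip
\paragraph{\bfseries Example~1: Autoregressive process}
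Let $Y(n+1)=\tau Y(n)+\zeta(n+1)$ with $0<\tau<1$, as in the first example of
\citet{broecker18}. Let $L=1$ and $\sigma>0$, and let $\cF_n$ be generated by the
observations. The reliable forecast comes from the stationary Kalman filter and is
normal with a constant variance $P$. The error $e(n)$ of its mean satisfies
\[
e(n+1)=\tau_1e(n)-\frac{\tau P\sigma}{P+\sigma^2}\eta(n)+\zeta(n+1),\qquad
\tau_1=\frac{\tau\sigma^2}{P+\sigma^2}.
\]
Further, $\E(Z(n)|\cG_\infty)$ is a fixed, centred and nonconstant function of
$e(n)/\sqrt P$. Let $c_k$ be its coefficients in the orthonormal Hermite basis.
Mehler's formula gives $\E Z(n)Z(n+l)=\sum_{k\ge1}c_k^2\tau_1^{kl}\in(0,\tau_1^l]$
for $l\ge1$. Hence $\E d^2$ tends to a finite limit greater than one, whereas
$\Upsilon_N=1$.

\medskip
\paragraph{\bfseries Example~2: Slowly varying ripples}
Assume $a<b$. The signal will be zero most of the time. Otherwise it is drawn from
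a distribution carrying fine oscillations whose amplitudes change slowly.

Let $\epsilon_0\in(0,1/2]$ be the constant from Lemma~\ref{lem:fourier} in
Appendix~\ref{apx:fourier}, which depends only on $\bvc w$. A \emph{ripple} with
\emph{effect} $\beta>0$ and \emph{visibility} $\chi>0$ consists of a probability
measure $\lambda$ and a signed measure $\Delta$ with $|\Delta|\le\lambda/2$ and
$\Delta(\R)=0$, such that
\begin{gather}
\int\psi_\nu\dd\Delta\ge\beta\quad\text{for all $\nu$ with }
\nu(\{0\})\ge1-\epsilon_0,\label{equ:effect}\\
\int\frac{(\Delta*\phi_b)^2}{\phi_b+\lambda*\phi_b}\dd x\le\chi^2 .
\label{equ:visibility}
\end{gather}
The uniformity in $\nu$ is what will spare us from computing the filter. Ripples
are constructed in Appendices~\ref{apx:general} and~\ref{apx:bounded}.

\begin{lemma}\label{lem:ripple}
For all small $\chi>0$ there is a ripple with visibility $\chi$ and effect
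$\beta=c\chi^\theta(\log(1/\chi))^{-(j+1)/2}$. There is also one supported in
$[-A,A]$ with visibility $\chi$ and effect
$\beta=\chi\,(1/\theta)^{(1+o(1))\ell(1/\chi)}$ as $\chi\to0$.
\end{lemma}

Take finitely or countably many ripples $(\lambda_i,\Delta_i)$ with effects
$\beta_i$ and visibilities $\chi_i$. Choose weights $q_i>0$ with
$\sum q_i=\epsilon\le\epsilon_0$, time scales $T_i\ge1$, and a distribution $\pi$
on $[-1,1]$. The \emph{amplitudes} $U_i(n)$, $n\in\Z$, are independent stationary
Markov chains. At each step, $U_i$ is redrawn from $\pi$ with probability $1/T_i$
(a \emph{renewal}) and otherwise keeps its value. Given the amplitudes and renewal
times, the $S(n)$ are independent with distributions
\[
\Lambda_n=(1-\epsilon)\delta_0+\sum_iq_i\bigl(\lambda_i+U_i(n)\Delta_i\bigr).
\]
The noises $\zeta,\eta$ are independent of all this. Let $\cG_n$ be generated by
the amplitudes, renewals and signals at all times and by the noises up to time
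$n$. Let $\cF_n$ be generated by the observations up to time $n$. The reliable
forecast is given by
\[
\nu_n=(1-\epsilon)\delta_0+\sum_iq_i\bigl(\lambda_i+\hat U_i(n)\Delta_i\bigr),
\qquad\hat U_i(n)=\E(U_i(n)|\cF_{n-L}),
\]
and the ensembles are drawn as in~(S3). In particular, \eqref{equ:effect} applies
to every $\nu_n$. All these processes can be realised as functions of one
independent and identically distributed sequence, in a way that commutes with the
time shift. The system is therefore stationary and ergodic.

Let $\cK_n$ be generated by the amplitudes and renewals at all times, and by the
signals, noises and ensembles with time index up to $n$. Then
by~\eqref{equ:centred},
\begin{equation}\label{equ:drift}
\E(Z(n)|\cK_{n-1})=\int\psi_{\nu_n}\dd\Lambda_n
=\sum_iq_i\bigl(U_i(n)-\hat U_i(n)\bigr)\int\psi_{\nu_n}\dd\Delta_i .
\end{equation}
We first show that an amplitude cannot be learned if $T_i\chi_i^2$ is small.

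\begin{lemma}\label{lem:hidden}
Fix $i$ and put $U=U_i(1)$. Let $\bvc H$ consist of all observations and all
amplitudes $U_{i'}$ with $i'\ne i$, at all times. The total variation distance
between the distribution of $(U,\bvc H)$ and the product of its marginals is at
most $2\sqrt{T_i}\,\chi_i$.
\end{lemma}

\begin{proof}
The renewals of $U_i$ divide $\Z$ into blocks. Let $J$ be the block containing
time~$1$, so that $\E|J|\le2T_i$. Condition on the renewal times, on the other
amplitudes, and on the values of $U_i$ outside $J$. These are independent of $U$.
Given also $U=u$, the observations are independent with densities
$\Lambda_n*\phi_b$, which depend on $u$ only for $n\in J$. Changing $u$ to $u'$
changes such a density by $q_i(u'-u)\Delta_i*\phi_b$. Since always
$\Lambda_n\ge\frac12q_i(\delta_0+\lambda_i)$, the $\chi^2$~divergence between the
two densities is at most $8q_i\chi_i^2\le4\chi_i^2$ by~\eqref{equ:visibility}.

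The Kullback--Leibler divergence between the two distributions of the whole
observation sequence is thus at most $4|J|\chi_i^2$. By Pinsker's inequality,
their total variation distance is at most $\sqrt{2|J|}\,\chi_i$. Now average over
independent $u,u'\sim\pi$ and over the conditioning variables.
\end{proof}

Let $\pi$ be uniform on $[-1,1]$. We claim that for all $i$, $N$ and $x>0$,
\begin{equation}\label{equ:anti}
\P(|d|\le x)\le\frac1{x^2}+\frac N{T_i}+2\sqrt{T_i}\,\chi_i
+\frac{2x}{\sqrt N\,q_i\beta_i}.
\end{equation}
Indeed, the martingale $\sum_{n=1}^N(Z(n)-\E(Z(n)|\cK_{n-1}))$ has variance at
most $N$, so it exceeds $x\sqrt N$ in modulus with probability at most $x^{-2}$.
Except with probability at most $N/T_i$, we have $U_i(1)=\dots=U_i(N)=U$. In that
case \eqref{equ:drift} gives
\[
\sum_{n=1}^N\E(Z(n)|\cK_{n-1})=H_0+UH_1,\qquad
H_1=q_i\sum_{n=1}^N\int\psi_{\nu_n}\dd\Delta_i\ge Nq_i\beta_i ,
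\]
where $H_0$ and $H_1$ are functions of $\bvc H$. Outside these two exceptional
events, $|d|\le x$ implies $|H_0+UH_1|\le2x\sqrt N$. This confines $U$ to an
interval which is determined by $\bvc H$ and has length at most
$4x/(\sqrt Nq_i\beta_i)$. As $U$ has density $1/2$, Lemma~\ref{lem:hidden}
yields~\eqref{equ:anti}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
Use a single ripple with $q=\epsilon_0$, $T=8N$ and $\chi=1/(16\sqrt T)$, and put
$x=\sqrt N\epsilon_0\beta/16$. By Lemma~\ref{lem:ripple}, we have
$x\ge c\sqrt N\rho_N$ in general and $x=(1/\theta)^{(1/2+o(1))\ell(N)}$ for
bounded signals. In both cases $x\to\infty$. So \eqref{equ:anti} gives
$\P(|d|\le x)\le x^{-2}+3/8\le1/2$ for large $N$, and $\E d^2\ge x^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $d$ be the component of $\bvc d$ belonging to the contrast of degree $j$. Use
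ripples for this contrast, one for each sufficiently large integer $i$, with
\[
T_i=i\,2^i,\qquad\chi_i=2^{-i/2}/i,\qquad q_i=c/i^2 .
\]
Here $c$ is chosen so that $\epsilon\le\min\{\epsilon_0,1/(4L\kappa\sqrt K)\}$.

Formula~\eqref{equ:drift} holds for each of the $\kappa$ contrasts, and its right
hand side is at most $\epsilon\sqrt K$ in modulus. The same bound therefore holds
for every entry of $\E\,\bvc Z(n)\bvc Z(n+l)^T$ with $l\ge1$. By the ergodic
theorem, $\Upsilon_N$ converges almost surely to a matrix whose distance from the
identity in operator norm is at most $2L\kappa\epsilon\sqrt K\le1/2$. In
particular, $t_\kappa\ge d^2/3$ with probability tending to one.

Given $N$, apply~\eqref{equ:anti} with $i$ defined by $2^{i-1}<N\le2^i$. Then
$N/T_i\le1/i$ and $\sqrt{T_i}\chi_i=i^{-1/2}$. Hence $\P(|d|\le x)\to0$ whenever
$x\to\infty$ and $x=o(\sqrt Nq_i\beta_i)$. For the first kind of ripple,
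\[
\sqrt Nq_i\beta_i\ge c\sqrt N\rho_N(\log N)^{-2-\theta}.
\]
As $\theta<1$, we may take $x=\sqrt{3N}\rho_N(\log N)^{-3}$. For the second kind,
$\sqrt Nq_i\beta_i=(1/\theta)^{(1/2+o(1))\ell(N)}$, and we may take
$x^2=3(1/\theta)^{(1-\gamma)\ell(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:testing}(b)]
Use a single ripple of the first kind, with $q=\epsilon_0$, $T=2N/\gamma$ and
$\chi=\gamma^2(1-\gamma)/(16\sqrt T)$, so that $\beta\ge c\rho_N$. Let $\pi$ give
mass $1-\gamma/2$ to $1$ and mass $\gamma/2$ to $-1$; its mean is $1-\gamma$. The
event $E=\{U(1)=\dots=U(N)=1\}$ has probability at least $1-\gamma$.

Put $\Q=\P(\,\cdot\,|E)$, and keep the forecasts $\nu_n$ as the same functions of
the observations. Since $E$ belongs to every $\cG_n$, conditions (S1)--(S3) still
hold under $\Q$. Under $\P$ the system is stationary, ergodic and reliable, and
$\Q\le\P/(1-\gamma)$. A test of level $\alpha$ thus rejects with
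$\Q$--probability at most $\alpha/(1-\gamma)$.

It remains to bound the bias under $\Q$. As $E\in\cK_{n-1}$,
formula~\eqref{equ:drift} also holds under $\Q$. For $1\le n\le N$ we have
$U(n)=1$, so its right hand side is $\cF_{n-L}$--measurable. By~\eqref{equ:effect},
\[
D_N\ge\epsilon_0\beta\cdot\frac1N\sum_{n=1}^N\bigl(1-\hat U(n)\bigr).
\]
Under $\P$, Lemma~\ref{lem:hidden} gives
\[
\E|\hat U(1)-(1-\gamma)|
=\E\Bigl[\bigl(U(1)-(1-\gamma)\bigr)\operatorname{sign}
\bigl(\hat U(1)-(1-\gamma)\bigr)\Bigr]\le8\sqrt T\chi ,
\]
because the integrand is bounded by $2$ and has mean zero under the product of the
marginals. By stationarity the same bound holds for every $\hat U(n)$. Markov's
inequality now shows that the average of $1-\hat U(n)$ falls below $\gamma/2$ with
$\Q$--probability at most $16\sqrt T\chi/(\gamma(1-\gamma))=\gamma$. Otherwise,
$D_N\ge\epsilon_0\beta\gamma/2\ge c\rho_N$.
\end{proof}

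\section{Conclusions and outlook}
\label{sec:conclusions}

A reliable forecaster who knows the past verifications cannot make persistent
errors, and this is why rank histograms settle at the rate $N^{-1/2}$. For systems
with additive Gaussian model and observation noise, we have found how accurate
this knowledge has to be. A contrast of degree $j$ keeps the rate for all reliable
systems if and only if $j\sigma^2\le s^2$, and the whole histogram keeps it if and
only if $M\sigma^2\le s^2$. Beyond the threshold, neither ergodicity nor a bounded
signal restores the rate, and without restrictions on the signal the minimax rate
for detecting a bias is $\rho_N$.

There are two practical consequences. When ensembles are ranked against a truth
that the forecaster does not see, contrasts of low degree tolerate more
observation noise than the full histogram. Further, if $M\sigma^2\le s^2$, then
\eqref{equ:explicit} and Chebyshev's inequality give a conservative test for any
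$N$, without assuming stationarity. One can also add observation noise to the
members and rank $O(n)$ instead of $Y(n)$, which returns to the setting of
\citet{broecker18}. That test assesses a different histogram, and
Theorem~\ref{thm:testing}(b) limits what it can reveal about the original one.

\medskip
\paragraph{\bfseries Outlook and future work}
Our lower bounds are asymptotic and concern the worst case. We do not claim that
operational systems resemble Example~2, and Example~1 shows that individual
systems can keep the usual rate at any noise level. Below the threshold we have
bounded the variance of $d$ but have not proved a Central Limit Theorem. It would
be useful to know when one holds, and what the best constant
in~\eqref{equ:explicit} is. Finally, \eqref{equ:smooth} uses the independence of
the mean and the residuals of a normal sample. The corresponding thresholds for
other noise distributions remain to be found.

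\appendix

\section{The Fourier transform of the expected contrast}
\label{apx:fourier}

This appendix shows that the variance $a$ in~\eqref{equ:smooth} is exact, and
finds the power of the frequency that is responsible for the logarithm in
$\rho_N$. By~\eqref{equ:smooth},
\begin{equation}\label{equ:ft}
\int e^{\ii\omega x}\psi_\nu'(x)\dd x=f_\nu(\omega)e^{-a\omega^2/2},\qquad
f_\nu(\omega)=\sum_{l=1}^jp_l\,e^{-(1/l-1/j)\omega^2/2}\,\E e^{\ii\omega W_l}.
\end{equation}
Clearly $|f_\nu|\le C$. Put $\Psi_\nu(\omega)=(-\ii\omega)^{j-1}f_\nu(\omega)$.

\begin{lemma}\label{lem:fourier}
There are $c,C>0$, $\omega_0\ge1$ and $\epsilon_0\in(0,1/2]$, depending only on
$\bvc w$, such that $|\Psi_\nu(\omega)|\le C$ for all $\nu$ and $\omega$, and
$\Re\Psi_\nu(\omega)\ge c$ whenever $|\omega|\ge\omega_0$ and
$\nu(\{0\})\ge1-\epsilon_0$.
\end{lemma}

\begin{proof}
For $j=1$ we have $\Psi_\nu(\omega)=p_1\E e^{\ii\omega S_1}$, and $\epsilon_0=1/4$
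will do. Let $j\ge2$. The contributions to $\Psi_\nu$ of the terms with $l<j$ are
bounded and tend to zero as $|\omega|\to\infty$, uniformly in $\nu$. The remaining
contribution is $p_j\E\,\Gamma(S_1,\ldots,S_j;\omega)$, where
\[
\Gamma(\bvc x;\omega)=(-\ii\omega)^{j-1}\,
\E\exp\Bigl(\ii\omega\max_{k\le j}(x_k+\xi_k-\bar\xi_j)\Bigr).
\]

Split this expectation into $j$ parts, according to the index that attains the
maximum. We treat the index $j$; the others are the same up to relabelling. The
vector $\bvc u$ with components $u_k=(x_j+\xi_j)-(x_k+\xi_k)$, $k<j$, has density
$\varphi(\bvc u-\bvc u^0)$. Here $u^0_k=x_j-x_k$, and $\varphi$ is a fixed
nondegenerate centred normal density on $\R^{j-1}$. The index $j$ attains the
maximum if all $u_k\ge0$, and the maximum then equals $\bar x+\frac1j\sum_ku_k$,
where $\bar x$ is the mean of the $x_k$. In each of the $j-1$ variables we apply
\[
-\ii\omega\int_0^\infty e^{\ii\omega u/j}f(u)\dd u
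=j\Bigl(f(0)+\int_0^\infty e^{\ii\omega u/j}f'(u)\dd u\Bigr).
\]
This part of $\Gamma(\bvc x;\omega)$ becomes
\[
j^{j-1}e^{\ii\omega\bar x}\sum_{J\subset\{1,\ldots,j-1\}}
\int_{[0,\infty)^J}e^{\ii\omega\sum_ku_k/j}\,
(\partial_J\varphi)(\bvc u-\bvc u^0)\prod_{k\in J}\mathrm du_k ,
\]
where $\partial_J=\prod_{k\in J}\partial_k$ and $u_k=0$ for $k\notin J$.

Since $|\partial_J\varphi(\bvc u)|\le Ce^{-c|\bvc u|^2}$, we find that $\Gamma$ is
bounded, uniformly in $\bvc x$ and $\omega$. For $\bvc x=0$ the terms with
$J\ne\emptyset$ tend to zero by the Riemann--Lebesgue lemma, so that
$\Gamma(0;\omega)\to j^j\varphi(0)>0$ as $|\omega|\to\infty$. If
$\nu(\{0\})\ge1-\epsilon_0$, then $S_1=\dots=S_j=0$ except with probability at
most $j\epsilon_0$. As $p_j>0$, the lemma follows for small $\epsilon_0$ and large
$\omega_0$.
\end{proof}

\section{General signals}
\label{apx:general}

Here we prove the first statements of Lemmas~\ref{lem:approx}
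and~\ref{lem:ripple}. Recall that $a<b$.

\medskip
\paragraph{\bfseries Approximation}
By~\eqref{equ:ft},
\begin{equation}\label{equ:difference}
(\psi_\nu-\psi_\nu*\phi_b)(x)=\frac1{2\pi}\int e^{-\ii\omega x}f_\nu(\omega)
e^{-a\omega^2/2}\,\frac{1-e^{-b\omega^2/2}}{-\ii\omega}\dd\omega ,
\end{equation}
since both sides have the same derivative and vanish at $-\infty$. For
$\Omega\ge1$ define the real function
\[
g_\nu(x)=\psi_\nu(x)+\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{-\ii\omega x}
f_\nu(\omega)e^{-a\omega^2/2}\,\frac{e^{b\omega^2/2}-1}{-\ii\omega}\dd\omega .
\]
Then $\psi_\nu-g_\nu*\phi_b$ is the part of the integral~\eqref{equ:difference}
with $|\omega|>\Omega$. Lemma~\ref{lem:fourier} gives
$|f_\nu(\omega)|\le C|\omega|^{1-j}$, and therefore
\begin{align*}
|\psi_\nu-g_\nu*\phi_b|&\le C\int_\Omega^\infty\omega^{-j}e^{-a\omega^2/2}\dd\omega
\le C\Omega^{-j-1}e^{-a\Omega^2/2},\\
|g_\nu|&\le C+C\int_1^\Omega\omega^{-j}e^{(b-a)\omega^2/2}\dd\omega
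\le C\Omega^{-j-1}e^{(b-a)\Omega^2/2}.
\end{align*}
With $b\Omega^2=\log N$, we obtain $B\le C\rho_N$ and $V\le C\sqrt N\rho_N$.

\medskip
\paragraph{\bfseries Ripples}
Fix a smooth nonzero function $\varrho\ge0$ supported in $[0,1]$. For
$\Omega\ge\omega_0$ put $\varrho_\Omega(\omega)=\varrho(\Omega(\omega-\Omega))$,
and let $\lambda$ and $\Delta$ have the densities
\[
\lambda(x)=\frac1{\pi\Omega(1+x^2/\Omega^2)},\qquad
\Delta(x)=c_0\Re\Bigl[(-\ii)^j\int\varrho_\Omega(\omega)e^{\ii\omega x}
\dd\omega\Bigr].
\]
The function $\Delta$ is rapidly decreasing. Its integral is zero because
$\varrho_\Omega(0)=0$. For $v\in\{0,b\}$, the substitution
$\omega=\Omega+u/\Omega$ gives
\[
|\Delta*\phi_v(x)|\le\frac{c_0e^{-v\Omega^2/2}}{\Omega}
\Bigl|\int\varrho(u)e^{-vu-vu^2/(2\Omega^2)}e^{\ii ux/\Omega}\dd u\Bigr|
\le Cc_0e^{-v\Omega^2/2}\lambda(x).
\]
In the last step we bounded the integral directly for $|x|\le\Omega$, and
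integrated by parts twice for $|x|>\Omega$. The case $v=0$ gives
$|\Delta|\le\lambda/2$ for a small $c_0>0$ independent of $\Omega$. Since
$\lambda(x-y)\ge c\lambda(x)$ for $|y|\le1$, we have $\lambda*\phi_b\ge c\lambda$.
The case $v=b$ therefore gives~\eqref{equ:visibility} with
$\chi=Ce^{-b\Omega^2/2}$.

Integration by parts and~\eqref{equ:ft} yield
\[
\int\psi_\nu\dd\Delta=c_0\int\varrho_\Omega(\omega)\,\omega^{-j}\,
\Re\Psi_\nu(\omega)\,e^{-a\omega^2/2}\dd\omega .
\]
On the support of $\varrho_\Omega$ we have $\Omega^2\le\omega^2\le\Omega^2+3$. By
Lemma~\ref{lem:fourier}, \eqref{equ:effect} holds with
$\beta=c\Omega^{-j-1}e^{-a\Omega^2/2}$. Expressing $\Omega$ in terms of $\chi$
completes the proof.

\section{Bounded signals}
\label{apx:bounded}

Here we prove the second statements of Lemmas~\ref{lem:approx}
and~\ref{lem:ripple}. Let $\xi$ be standard normal, and let $\mathrm{He}_k$ be the
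monic Hermite polynomials. They are orthogonal with $\E\,\mathrm{He}_k(\xi)^2=k!$,
and they satisfy
$\mathrm{He}_k(u+\xi)=\sum_l\binom klu^l\,\mathrm{He}_{k-l}(\xi)$. Consequently
\begin{equation}\label{equ:hermite}
\E\,\mathrm{He}_k(u+\xi)=u^k,\qquad
\E\,\mathrm{He}_k(u+\xi)^2=k!\sum_{l=0}^k\binom kl\frac{u^{2l}}{l!}
\le k!\,e^{2|u|\sqrt k}.
\end{equation}

\medskip
\paragraph{\bfseries Approximation}
By~\eqref{equ:smooth} and the Cauchy--Schwarz inequality,
$|\psi_\nu^{(k)}|\le C\int|\phi_a^{(k)}|\le Ca^{-k/2}\sqrt{k!}$, with $C$
independent of $k$. Put
\[
g_\nu(x)=\sum_{k<m}\frac{\psi_\nu^{(k)}(0)}{k!}\,b^{k/2}\,
\mathrm{He}_k(x/\sqrt b).
\]
By~\eqref{equ:hermite}, $g_\nu*\phi_b$ is the Taylor polynomial of $\psi_\nu$ of
degree $m-1$. So \eqref{equ:BV} holds on $[-A,A]$ with
\[
B=\frac{CA^ma^{-m/2}}{\sqrt{m!}},\qquad
V=C\sum_{k<m}\theta^{-k/2}e^{A\sqrt{k/b}}=\theta^{-m/2}e^{o(m)} .
\]
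The smallest $m$ with $B\le N^{-1/2}$ satisfies $m=(1+o(1))\ell(N)$, which gives
the claim.

\medskip
\paragraph{\bfseries Ripples}
Let $m$ be large with $m-j$ even, and put $t=A/m$. Let $e_1,\ldots,e_m$ be
independent fair signs, let $\lambda$ be the distribution of $t\sum_ke_k$, and
define $\Delta$ by
\[
\int f\dd\Delta=\frac{(-1)^{(m-j)/2}}2\,
\E\Bigl[e_1\cdots e_m\,f\Bigl(t\sum_ke_k\Bigr)\Bigr].
\]
Both measures are supported in $[-A,A]$, and we have $|\Delta|=\lambda/2$ and
$\Delta(\R)=0$. For smooth $f$, the expectation is an iterated central difference.
It equals $t^m\E f^{(m)}(\Sigma)$, where $\Sigma$ is a sum of $m$ independent
variables uniform on $[-t,t]$. Hence \eqref{equ:ft} gives
\[
\int\psi_\nu\dd\Delta=\frac{t^m}{4\pi}\int\omega^{m-j}\,\Re\Psi_\nu(\omega)\,
e^{-a\omega^2/2}\Bigl(\frac{\sin t\omega}{t\omega}\Bigr)^m\dd\omega .
\]

Let $\nu(\{0\})\ge1-\epsilon_0$ and apply Lemma~\ref{lem:fourier}. The region
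$|\omega|\le\omega_0$ contributes at most $C\omega_0^m$ in modulus to the last
integral. The region $|\omega|\ge\pi/t$ contributes at most $C$, because
$m\log|\omega|\le a\omega^2/4$ there for large $m$. Elsewhere the integrand is
nonnegative. On the interval $[\sqrt{m/a},\sqrt{m/a}+1]$ we have
$t^2\omega^2\le C/m$, so that $(\sin(t\omega)/(t\omega))^m\ge c$. On the same
interval, $\omega^me^{-a\omega^2/2}\ge c(m/(ae))^{m/2}$. This interval outweighs
the two regions above, and Stirling's formula shows that \eqref{equ:effect} holds
with
\[
\beta_m=c\,t^mm^{-j/2}\Bigl(\frac m{ae}\Bigr)^{m/2}
=t^m\sqrt{m!}\;a^{-m/2}e^{o(m)} .
\]

Next, the moments of $\Delta$ of order below $m$ vanish, and
$|\int x^{m+l}\dd\Delta|\le t^mA^l(m+l)!/l!$. Expanding $\phi_b(y-x)/\phi_b(y)$ in
the polynomials $\mathrm{He}_k(y/\sqrt b)$, we find
\[
\int\frac{(\Delta*\phi_b)^2}{\phi_b}\dd y
=\sum_{k\ge0}\frac{(\int x^k\dd\Delta)^2}{k!\,b^k}
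\le\frac{t^{2m}m!}{b^m}\sum_{l\ge0}\binom{m+l}l\frac{(A^2/b)^l}{l!}.
\]
The bound $\binom{m+l}l\le(1+u)^{m+l}u^{-l}$ with $u=m^{-1/2}$ shows that the last
sum is at most $e^{2C\sqrt m}$. So \eqref{equ:visibility} holds with
\[
\chi_m=t^m\sqrt{m!}\;b^{-m/2}e^{C\sqrt m},\qquad\text{and}\qquad
\beta_m=\chi_m\,\theta^{-m/2}e^{o(m)} .
\]

Finally, $\log(1/\chi_m)=(1+o(1))\frac m2\log m$ and
$\log(\chi_{m-2}/\chi_m)=O(\log m)$. Given a small $\chi$, take the smallest
admissible $m$ with $\chi_m\le\chi$. Then $\chi_m=\chi e^{o(m)}$ and
$m/2=(1+o(1))\ell(1/\chi)$, which gives the stated effect.

\end{document}
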